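# NEAR-OPTIMAL SUPPORTS UNDER INDEPENDENT DEMANDS: A-FORESTS AND A THRESHOLD AT TWO NONZEROS PER COLUMN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi proved that the stochastic generalized transportation problem has an optimal solution on a single A-forest. We ask how many columns must be selected in advance if the plan may be chosen after the supplies and demands are observed. We consider packing linear programs with $N$ rows and independent right-hand sides. Each right-hand side is positive with probability at least $1/K$, and its positive values lie within a factor $K$ of one another.

With two nonzeros per column, $kN$ columns retain a fraction $1-\varepsilon$ of the expected optimum, where $k$ depends only on $\varepsilon$ and $K$. The profits and the positive multipliers are arbitrary. In the transportation case these columns lie in $2k$ A-forests. With three nonzeros per column, there are 0–1 programs in which every set of $N^{1.005}$ columns loses a fixed, though very small, fraction of the optimum. With $s$ nonzeros, the best such set may retain only a fraction $\exp(-\Omega(s))$.

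For two nonzeros we also give a sampling algorithm with an additive error bound that needs only independence and finite variances.

## 1. Introduction

In 1956, Ferguson and Dantzig [10] studied how to assign aircraft to routes before the demands are known. In 1984, Qi [20] treated their model as the **stochastic generalized transportation problem** (SGTP). His method rests on a sparsity theorem: with $m$ resources and $n$ products, some optimal plan uses at most $m+n$ cells. These cells form an **A-forest**, a graph whose components are trees or trees with one nonsingular loop. His sensitivity analysis examines when this graph survives a change in one datum.

When all the demands change at once, a single A-forest need not be good, and the optimal A-forests of the different scenarios may cover the whole tableau. Can a bounded number of A-forests, chosen in advance, serve almost as well as the tableau? If so, is this a general property of sparse linear programs, as the sparsity of basic solutions is, or is it special to networks?

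For complete networks with equal multipliers and profits, the first question goes back to Jordan and Graves [14]. Chen, Ma, Zhang and Zhou [5] obtained average degree $O(\log(1/\varepsilon))$ in that setting, and Li, Niu, Wei and Xu [17] found sharp thresholds for regular designs. Chou, Chua, Teo and Zheng [6] showed that sampling gives sparse structures provided that the optimal flows never exceed a constant multiple of their means. That hypothesis can fail when the costs and multipliers are arbitrary.

A second line of work fixes the right-hand sides and lets the columns fail independently. It includes stochastic matching [1] [3] and other packing problems [8] [9]. In our problem, one random row may affect arbitrarily many columns. Some assumption such as independence of the rows is necessary: for dependent rows, the graphs with many large induced matchings in [11] [12] rule out supports of linear size.

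We answer both questions for packing programs with $N$ rows and independent right-hand sides.

**(I) Two nonzeros per column.** If the right-hand sides are $K$-regular (Definition 2.2), then $k(\varepsilon,K)N$ columns retain a fraction $1-\varepsilon$ of the expected optimum (Theorem 6.1). If they merely have finite variances, $kN$ columns lose at most a fraction $O(k^{-1/8})$ of the optimum, plus $O(\sqrt{\log\log k/\log k})$ times the total value of the standard deviations (Theorem 5.2).

**(II) Three or more nonzeros per column.** There are 0–1 programs with 2-regular right-hand sides and three nonzeros per column in which any $N^{1.005}$ columns lose a fixed fraction of the optimum. With $s$ nonzeros, the best such set may retain only a fraction $\exp(-\Omega(s))$, while a single basis of the same program retains $2^{-s}$ (Theorem 8.2).

The constants are not practical: $k$ is exponential in a power of $K/\varepsilon$, and the fixed fraction in (II) is $2^{-87}$. We do not treat the negative multipliers allowed in [20].

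The source of the threshold can be seen in Qi's method. Along a tree, the changes in the prices are all proportional, because each cell relates only two prices. A proportionality between two vectors is preserved by every odd homogeneous map, even a nonlinear one. We use this to carry out sensitivity analysis in the $\ell_p$ norm with $p$ close to 1. Relations among three vectors are not preserved by such maps, and our counterexample is built from one of them.

Section 2 gives the formulation, and Section 3 two analytic inequalities. In Section 4, we show that fixed upper bounds can be placed on the flows at little cost. Section 5 turns these bounds into a sparse support. Section 6 proves the relative bound, and Section 7 returns to the SGTP. Section 8, which is independent of Sections 3–7, contains the counterexample.

## 2. The Problem and Its Supports

The SGTP on a set $S$ of cells is

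$$
\begin{aligned}
\min\ &\sum_{(i,j)\in S}c_{ij}x_{ij}+\sum_j \mathbf E\big[q_j^+(w_j-\xi_j)_+ +q_j^-(\xi_j-w_j)_+\big]\\
\text{s.t. }&\sum_j x_{ij}\le a_i,\qquad \sum_i r_{ij}x_{ij}=w_j,\qquad x\ge0 .
\end{aligned}\tag{2.1}
$$

Here $a_i$ is a supply and $\xi_j$ a random demand. We assume $r_{ij}>0$ and $a_i,c_{ij},q_j^+,q_j^-\ge0$.

If the demands are observed first, overproduction is useless. We then maximize $\sum(q_j^-r_{ij}-c_{ij})x_{ij}$ subject to the supply constraints and $w_j\le\xi_j$. After discarding the unprofitable cells and scaling the others to unit profit, we have a case of the **packing program**

$$
V_H(b)=\max\Big\{\sum_e x_e:\ Ax\le b,\ x\ge0,\ x_e=0\text{ for }e\notin H\Big\},\tag{2.2}
$$

where

- $A$ is a nonnegative matrix with $N$ rows, with no zero row or column;
- $H$ is a set of columns, omitted from the notation when it contains all of them;
- $b_1,\dots,b_N$ are independent nonnegative random variables, with means $\mu_i$ and finite standard deviations $\sigma_i$.

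We write $i\in e$ if $A_{ie}>0$, and put

$$
\mathrm{OPT}=\mathbf E V(b),\qquad \lambda_i=\max_{e\ni i}\frac1{A_{ie}},\qquad \Delta=\sum_i\lambda_i\sigma_i .
$$

Thus $\lambda_i$ is the largest profit per unit of row $i$. Multiplying constraint $i$ by $\lambda_i$ changes neither $V_H$ nor $\Delta$. After this is done for all rows, $\lambda_i=1$ and every nonzero entry is at least 1. We then call the program **normalized**. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 2.1** A set $H$ is a **$k$-support** if each $e\in H$ can be assigned to a row $i\in e$ so that no row receives more than $k$ columns. □

A $k$-support has at most $kN$ columns. In the transportation case it splits into $k$ 1-supports, each with at most one loop per component. Removing one cell from each loop leaves a forest, and the removed cells form another forest. Hence a $k$-support lies in $2k$ A-forests, with slack cells added for unused resources.

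**Definition 2.2** The vector $b$ is **$K$-regular** if for each $i$ there is $\beta_i>0$ such that $b_i\in\{0\}\cup[\beta_i/K,\beta_i]$ and $\Pr(b_i>0)\ge1/K$. □

We shall also use the program with upper bounds $u\ge0$:

$$
W(u,b)=\max\Big\{\sum_e x_e:\ Ax\le b,\ 0\le x\le u\Big\}.
$$

**Lemma 2.3 (Repair)** In a normalized program, let $x\ge0$ and $\ell=Ax$. There is $x'$ with $0\le x'\le x$, $Ax'\le b$ and

$$
\sum_e(x_e-x_e')\le\sum_i\sum_{e\ni i}x_e\Big(1-\frac{b_i}{\ell_i}\Big)_+ ,\tag{2.3}
$$

where rows with $\ell_i=0$ are omitted. The term of row $i$ is at most $(\ell_i-b_i)_+$. Consequently $V_H$ and $W(u,\cdot)$ are 1-Lipschitz in the $\ell_1$ norm.

**Proof** Multiply $x_e$ by $\min_{i\in e}\min(1,b_i/\ell_i)$. For the second statement, note that $\sum_{e\ni i}x_e\le\ell_i$. □

## 3. Two Inequalities

Let $\tau=(\tau_1,\dots,\tau_N)$ have independent coordinates with density $\rho(t)=30t^2(1-t)^2$ on $[0,1]$. We write $\|f\|=(\mathbf Ef^2)^{1/2}$ for random variables and $|v|_p$ for the $\ell_p$ norm of a vector. Since $\int\rho'^2/\rho=40$, integration by parts gives

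$$
\mathbf E\,\partial_if\le\sqrt{40}\,\|f-a\|\tag{3.1}
$$

for every Lipschitz function $f$ and every constant $a$.

The first lemma says that a function concentrated on a rare event has a large gradient. The entropy inequality behind it is of the type studied by Bobkov and Ledoux [4]. We prove it by the transport argument of Cordero-Erausquin [7].

**Lemma 3.1** Let $1\le p\le2$, and let $f\ge0$ be Lipschitz on $[0,1]^N$ and not identically zero. Then

$$
\mathbf E|\nabla f|_p^2\ \ge\ \frac14\|f\|^2\Big(\log\frac{\|f\|^2}{(\mathbf Ef)^2}\Big)^{2/p}.
$$

**Proof** Write $\operatorname{Ent}g=\mathbf E[g\log(g/\mathbf Eg)]$. First let $g>0$ be a Lipschitz function of one variable with $\mathbf Eg=1$. Let $T$ be the increasing bijection of $[0,1]$ with $g\rho=\rho(T)T'$, and put $d(t)=T(t)-t$. The function $U=-\log\rho$ has $U''\ge16$, so

$$
\log g=U(t)-U(T)+\log T'\le-U'd-8d^2+d'.
$$

Integrate against $g\rho$, using $\int g\rho(d'-U'd)=\int g(\rho d)'=-\int g'\rho d$. Since $|d|\le1$,

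$$
\operatorname{Ent}g\le\mathbf E\,g\big(|g'/g|\,|d|-8d^2\big)\le\mathbf E\,g\min\big(|g'/g|,|g'/g|^2\big)\le\mathbf E\,g|g'/g|^p.
$$

Both ends are homogeneous in $g$, so the condition $\mathbf Eg=1$ can be dropped.

We may assume $f>0$, by adding a constant that tends to zero. Under a product measure, entropy is at most the sum of the expected entropies in the separate variables [16]. With Hölder's inequality this gives

$$
\operatorname{Ent}f^2\le2^p\,\mathbf E\big[f^{2-p}|\nabla f|_p^p\big]\le2^p\|f\|^{2-p}\big(\mathbf E|\nabla f|_p^2\big)^{p/2}.
$$

Jensen's inequality for the probability density $f^2/\|f\|^2$ gives $\operatorname{Ent}f^2\ge\|f\|^2\log(\|f\|^2/(\mathbf Ef)^2)$. Combining the two bounds proves the lemma. □

For $1<p\le2$, let $J$ be the gradient of $\frac12|\cdot|_p^2$. Explicitly, $J(0)=0$ and $J(v)_c=|v|_p^{2-p}|v_c|^{p-1}\operatorname{sgn}v_c$. Hence

$$
J(av)=aJ(v)\ \ (a\in\mathbf R),\qquad\langle v,J(v)\rangle=|v|_p^2,\qquad|J(v)_c|\le|v|_p.\tag{3.2}
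$$

The second inequality is the uniform convexity of $\ell_p$, in the sharp form given by Ball, Carlen and Lieb [2]:

$$
|v+w|_p^2+|v-w|_p^2\ge2|v|_p^2+2(p-1)|w|_p^2 .
$$

It says that $\frac12|\cdot|_p^2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$. Therefore

$$
\langle v-w,\,J(v)-J(w)\rangle\ge(p-1)|v-w|_p^2.\tag{3.3}
$$

## 4. Fixed Bounds on the Flows

We show that a near-optimal policy can be kept below a fixed multiple of one feasible plan of the expected-value problem.

**Theorem 4.1** Suppose each column has at most two nonzeros. Let $\Lambda\ge9$, $\kappa=\exp(-\Lambda)$ and $\alpha=\sqrt{(\log\Lambda)/\Lambda}$. There is $u\ge0$ with $Au\le\kappa^{-3}\mu$ and

$$
\mathbf EW(u,b)\ge(1-3\sqrt\kappa)\,\mathrm{OPT}-C\alpha\Delta .
$$

**Proof** Normalize the program, and note that $\alpha\le1/2$.

**A. Smoothing.** Write $b_i=Q_i(\tau_i)$ with $Q_i$ nondecreasing. We may assume that $Q_i$ is $C^1$ on $[0,1]$, with $Q_i>0$ and $Q_i'>0$. Indeed, such functions approximate the given ones in $L^2(\rho)$. The corresponding vectors $u$ stay bounded, and $W$ is Lipschitz in both arguments, so the conclusion passes to a subsequential limit.

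For $h\in[0,1]$ put $b_i^h=Q_i((1-\alpha)\tau_i+\alpha h)$. Then $b^0\le b\le b^1$. The density of $(1-\alpha)\tau_i+\alpha h$ is at most $(1-\alpha)^{-5}\rho\le32\rho$. Together with (3.1), this gives

$$
\|b_i^h-\mu_i\|\le C\sigma_i,\qquad\mathbf E(b_i^1-b_i^0)\le32\alpha\,\mathbf EQ_i'(\tau_i)\le C\alpha\sigma_i.\tag{4.1}
$$

By Lemma 2.3, both $\mathbf EV(b^0)$ and $M:=\mathbf EV(b^1)$ are within $C\alpha\Delta$ of OPT.

Replace the constraints by simple recourse costs:

$$
G(x,\tau)=\sum_ex_e-\sum_i\int_0^1\big((Ax)_i-b_i^h\big)_+\,dh .
$$

Lemma 2.3 gives $G(x,\tau)\le V(b^1)$ for $x\ge0$. We have $\partial G/\partial x_e=1-\sum_iA_{ie}y_i$, where the price $y_i$ is the length of $\{h\in[0,1]:b_i^h<(Ax)_i\}$. This price is a Lipschitz function of $(x,\tau)$.

**B. Penalized policies.** A policy is a nonnegative square-integrable function $x(\tau)$. For $0<t\le\kappa$, let

$$
\Phi(t)=\max_{x(\cdot)}\Big\{\mathbf EG(x(\tau),\tau)-t\sum_e\|x_e\|\Big\}.\tag{4.2}
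$$

The penalty is the group lasso [21]. A penalty of this kind was used computationally for flexibility design in [18].

The objective is concave and continuous on $L^2$, and it tends to $-\infty$ as the norm of the policy grows. So the maximum is attained. Fix a maximizer $x$, and put

$$
\gamma_e=\|x_e\|/t,\qquad Z(t)=\sum_e\|x_e\|.
$$

The first-order conditions give, almost everywhere,

$$
x_e=\gamma_e\Big(1-\sum_iA_{ie}y_i\Big)_+ .\tag{4.3}
$$

We omit the columns with $\gamma_e=0$ from the sums below. By (4.3), $x(\tau)$ maximizes $G(x,\tau)-\sum_ex_e^2/(2\gamma_e)$ over $x\ge0$. This function is strongly concave, and its gradient is Lipschitz in $\tau$. We may therefore take $x(\tau)$ and $y(\tau)$ to be Lipschitz, with (4.3) holding everywhere.

Let $\ell=Ax$. If $y_i=1$, then (4.3) and normalization give $\ell_i=0$, and hence $y_i=0$, a contradiction. Thus $y_i<1$. Put

$$
\tilde b_i=Q_i\big((1-\alpha)\tau_i+\alpha y_i\big).
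$$

Then $b_i^0\le\tilde b_i\le b_i^1$, and $\ell_i\le\tilde b_i$ with equality when $y_i>0$. In particular,

$$
Ax\le b^1,\qquad\sum_e\mathbf Ex_e\le M,\qquad tZ(t)\le M,\tag{4.4}
$$

where the last inequality follows from $\Phi(t)\ge0$.

**C. Sensitivity analysis.** Almost every $\tau$ is an interior point at which $x$ and $y$ are differentiable. Fix such a point, and let $\theta_i=\nabla y_i\in\mathbf R^N$.

If $y_i=0$, then $\theta_i=0$, since $y_i$ is at a minimum. If $y_i>0$, then $\nabla\ell_i=\nabla\tilde b_i$. Likewise, either $\nabla x_e=0$ or $\nabla x_e=-\gamma_e\sum_iA_{ie}\theta_i$. With $\mathbf 1_i$ denoting the $i$-th unit vector,

$$
\nabla\tilde b_i=Q_i'\cdot\big((1-\alpha)\mathbf 1_i+\alpha\theta_i\big),\tag{4.5}
$$

where $Q_i'$ is evaluated at $(1-\alpha)\tau_i+\alpha y_i$.

We first claim that $\partial_c\tilde b_c\ge0$ for every $c$. The preceding observations give

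$$
\sum_i\partial_c\tilde b_i\,\partial_cy_i=\sum_i\partial_c\ell_i\,\partial_cy_i=-\sum_e(\partial_cx_e)^2/\gamma_e\le0 .
$$

By (4.5), the terms on the left with $i\ne c$ are nonnegative. Hence $\partial_c\tilde b_c\,\partial_cy_c\le0$. If $\partial_c\tilde b_c$ were negative, (4.5) would make $\partial_cy_c$ negative as well. This proves the claim.

Now let $1<p\le2$. The next step is the one that needs two nonzeros per column. For a column $e$ on rows $i$ and $j$, put $v=A_{ie}\theta_i$ and $w=-A_{je}\theta_j$. For a column on one row, put $w=0$. By (3.2),

$$
A_{ie}J(\theta_i)+A_{je}J(\theta_j)=J(v)-J(w).
$$

Also, $\nabla x_e$ is either $0$ or $-\gamma_e(v-w)$. Applying (3.3) and summing over the columns, we get

$$
(p-1)\sum_e\frac{|\nabla x_e|_p^2}{\gamma_e}\le-\sum_i\langle\nabla\ell_i,J(\theta_i)\rangle=-\sum_i\langle\nabla\tilde b_i,J(\theta_i)\rangle.\tag{4.6}
$$

By (4.5) and (3.2),

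$$
-\langle\nabla\tilde b_i,J(\theta_i)\rangle\le Q_i'\,|\theta_i|_p\big(1-\alpha-\alpha|\theta_i|_p\big)\le\frac1\alpha\,\partial_i\tilde b_i .
$$

If the middle expression is nonpositive, the last inequality follows from the claim. Otherwise it follows from $|\theta_i|_p\le1/\alpha$ and $-|\theta_i|_p\le\partial_iy_i$.

Since $b_i^0\le\tilde b_i\le b_i^1$, (3.1) and (4.1) give $\mathbf E\,\partial_i\tilde b_i\le C\sigma_i$. Take expectations in (4.6) and apply Lemma 3.1 to each $x_e$. We obtain

$$
t\sum_e\|x_e\|\Big(\log\frac{\|x_e\|^2}{(\mathbf Ex_e)^2}\Big)^{2/p}\le\frac{C\Delta}{\alpha(p-1)}.\tag{4.7}
$$

**D. The cost of the penalty.** Put $L=\log(1/t)\ge9$ and $p=1+1/\log L$. Then $L^{2/p}\ge\exp(-2)L^2$. Use (4.4) for the columns with $\|x_e\|\le t^{-1/2}\mathbf Ex_e$, and (4.7) for the others. This gives

$$
Z(t)\le\frac M{\sqrt t}+\frac{C\Delta}{\alpha}\cdot\frac{\log L}{tL^2}.
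$$

The function $\Phi$ is convex, and $-Z(t)$ is a subgradient at $t$. A policy that is optimal for $b^0$ pays no recourse cost, so $\Phi(0+)\ge\mathbf EV(b^0)$. Therefore

$$
\Phi(\kappa)=\Phi(0+)-\int_0^\kappa Z(t)\,dt\ \ge\ \mathbf EV(b^0)-2\sqrt\kappa M-\frac{C\Delta(1+\log\Lambda)}{\alpha\Lambda}.
$$

By the choice of $\alpha$, this is at least $(1-2\sqrt\kappa)\mathrm{OPT}-C\alpha\Delta$.

Take the maximizer $x$ for $t=\kappa$. Its expected profit $\sum_e\mathbf Ex_e$ is at least $\Phi(\kappa)$. Repair it to a policy $x'\le x$ with $Ax'\le b$. By (4.1) and (4.4), this loses at most $C\alpha\Delta$.

Put $u=\kappa^{-3}\mathbf Ex'$, so that $Au\le\kappa^{-3}\mu$. By Markov's inequality, $\Pr(x_e'>u_e)\le\kappa^3$. By the Cauchy–Schwarz inequality, replacing $x'$ by $\min(x',u)$ loses at most $\kappa^{3/2}Z(\kappa)\le\sqrt\kappa M$. This proves the theorem. □

## 5. The Sampling Algorithm

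Once the flows have fixed bounds, the columns can be sampled, in the spirit of [6].

**Algorithm 5.1**

(1) Maximize the concave function $\mathbf EW(u,b)$ subject to $u\ge0$ and $Au\le k^{3/4}\mu$.

(2) For each row $i$ with $\mu_i>0$, make $k$ draws. A draw selects column $e$ with probability $A_{ie}u_e/(k^{3/4}\mu_i)$, and selects nothing with the remaining probability. All draws are independent.

(3) Let $H$ be the set of selected columns. □

The output is always a $k$-support. Put $\psi(k)=\sqrt{\log\log k/\log k}$.

**Theorem 5.2 (Additive Bound)** Suppose each column of (2.2) has at most two nonzeros, and the $b_i$ are independent with finite variances. For every integer $k\ge3$, the output of Algorithm 5.1 satisfies

$$
\mathbf EV_H(b)\ge(1-Ck^{-1/8})\,\mathrm{OPT}-C\psi(k)\Delta.\tag{5.1}
$$

The expectation is over $H$ and $b$. In particular, some fixed $k$-support satisfies (5.1).

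**Proof** We may assume $\log k\ge36$, since otherwise (5.1) is trivial for large $C$. Normalize the program, and put $\delta=k^{-1/8}$. Theorem 4.1 with $\kappa=k^{-1/4}$ gives

$$
\mathbf EW(u,b)\ge(1-3\delta)\,\mathrm{OPT}-C\psi(k)\Delta.\tag{5.2}
$$

Ignore the columns with $u_e=0$ and the rows with $\mu_i=0$. Fix $b$, and let $x$ attain $W(u,b)$. Let $\nu_e$ be the number of draws that select $e$, and put

$$
X_e=x_e\nu_e/\mathbf E\nu_e,\qquad\ell=AX .
$$

Then $X$ is supported on $H$ and has mean $x$.

For each $i\in e$ we have $\mathbf E\nu_e\ge A_{ie}u_e/(\delta^2\mu_i)$. Thus each draw contributes at most $\delta^2\mu_i$ to $\ell_i$. These contributions are independent and nonnegative, and $\mathbf E\ell_i\le b_i$. Hence $\operatorname{Var}\ell_i\le\delta^2\mu_ib_i$, and

$$
\mathbf E(\ell_i-b_i)_+\le\delta\sqrt{\mu_ib_i}.
$$

We repair $X$ and estimate the expected term of row $i$ in (2.3).

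If $b_i<\mu_i/2$, this term is at most $\delta\mu_i\le2\delta|b_i-\mu_i|$.

Suppose $b_i\ge\mu_i/2$. Prescribing the outcome of one draw raises $\ell_i$ by at most $\delta^2\mu_i$. Given that outcome, the expectation of $(1-b_i/\ell_i)_+$ is therefore at most

$$
\big(\delta\sqrt{\mu_ib_i}+\delta^2\mu_i\big)/b_i\le4\delta .
$$

Writing $X_e$ as a sum over the draws, we see that the expected term is at most $4\delta\sum_{e\ni i}x_e$.

Each column meets at most two rows. So, for fixed $b$,

$$
\mathbf E_HV_H(b)\ge(1-8\delta)W(u,b)-2\delta\sum_i|b_i-\mu_i|.
$$

Average over $b$ and use (5.2). □

Step (1) need not be exact. Every feasible $u$ has $|u|_2\le k^{3/4}V(\mu)\le k^{3/4}(\mathrm{OPT}+\Delta)$. If there are $P$ columns, the multipliers of the bounds $x\le u$ give supergradients of $W(\cdot,b)$ in $[0,1]^P$. After $T$ steps, the averaged projected stochastic supergradient method has expected error at most the radius times the supergradient bound, divided by $\sqrt T$ [19]. Thus $Pk^2$ steps preserve (5.1). Each step uses one sample of $b$, one linear program and one projection onto a polytope.

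## 6. Relative Error

The quantity $\Delta$ can be much larger than OPT, because some column may use a row very efficiently. We remove this difficulty by increasing the smallest entries of each row.

**Theorem 6.1 (Relative Bound)** Suppose each column of (2.2) has at most two nonzeros, and $b$ is $K$-regular with independent components. For $0<\varepsilon<1$ there is a $k$-support $H$ with

$$
k\le\exp(CK^{19}\varepsilon^{-9}),\qquad\mathbf EV_H(b)\ge(1-\varepsilon)\,\mathrm{OPT}.
$$

**Proof** Scale the rows so that $\beta_i=1$, and call row $i$ **open** if $b_i>0$. Put $\eta=\varepsilon/10$ and $\delta=(\eta/(6K^4))^2$. Let $\zeta>0$ be small.

For a positive vector $t$, form $A(t)$ by replacing each nonzero $A_{ie}$ by $\max(A_{ie},\eta/t_i)$. Let $y(t,b)$ minimize $b\cdot y+\zeta|y|_2^2$ subject to $y\ge0$ and $A(t)^{\mathsf T}y\ge1$. The minimizer is unique and continuous in $(t,b)$, and it satisfies $y_i\le\lambda_i$. Put $\bar y_i(t)=\mathbf E[y_i1_{\{b_i>0\}}]$. Brouwer's theorem on $\prod_i[\zeta,\zeta+\lambda_i/\delta]$ gives $t$ with

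$$
t_i=\zeta+\bar y_i(t)/\delta\quad\text{for all }i .
$$

Fix this $t$, and use primes for the program with matrix $A'=A(t)$. With $B=\mathbf E[b\cdot y]$, duality and regularity give

$$
B\le\mathrm{OPT}'+\zeta|\lambda|_2^2,\qquad\sum_i\bar y_i\le KB.\tag{6.1}
$$

Call row $i$ **high** if it is open and $y_i>t_i$. This has probability at most $\delta$. Call two rows neighbors if they share a column. For neighbors $i,j$, let

$$
f_{ij}=\max_{e\ni i,j}\ (1-A'_{ie}t_i)_+/A'_{je}.
$$

Whenever $y_i\le t_i$, we have $y_j\ge f_{ij}$. With probability at least $K^{-2}-\delta\ge K^{-2}/2$, both rows are open and $i$ is not high. Therefore

$$
f_{ij}\le2K^2\bar y_j\le t_j.\tag{6.2}
$$

Let $\hat y_j$ be the largest of $\min(y_j,t_j)$ and the numbers $f_{ij}$ for open neighbors $i$. Then $\hat y\le t$. We claim that $\sum_iA'_{ie}\hat y_i\ge1$ whenever all rows of $e$ are open.

- If no row of $e$ is high, then $\hat y\ge y$ on these rows.
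- If $e$ has rows $i,j$ and $i$ is high, then $\hat y_i=t_i$ and $\hat y_j\ge f_{ij}$.
- If $e$ has only the row $j$, then $y_j\ge1/A'_{je}$ always. Hence $t_j\ge1/(K\delta A'_{je})\ge1/A'_{je}$.

This proves the claim. Since $A'_{ie}\le A_{ie}+\eta/t_i$, these columns satisfy $\sum_iA_{ie}\hat y_i\ge1-2\eta$. The other columns can carry no flow. By weak duality,

$$
(1-2\eta)V(b)\le b\cdot\hat y.\tag{6.3}
$$

Order the neighbors of $j$ by decreasing $f_{ij}$. If $\hat y_j>y_j$, the first open neighbor is high. Put $L=\lceil\delta^{-1/2}\rceil$. Then either one of the first $L$ neighbors is high, or there are more than $L$ neighbors and none of the first $L$ is open. Thus

$$
\Pr(\hat y_j>y_j)\le L\delta+(1-1/K)^L\le3K\sqrt\delta .
$$

By (6.1) and (6.2),

$$
\mathbf E[b\cdot\hat y]\le B+6K^4\sqrt\delta\,B=(1+\eta)B .
$$

For small $\zeta$, (6.1) and (6.3) now give $\mathrm{OPT}'\ge(1-4\eta)\mathrm{OPT}$. Moreover, $\lambda_i'\le t_i/\eta$, $\sigma_i\le1$ and $\mathrm{OPT}'\le\mathrm{OPT}$. Hence, for small $\zeta$,

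$$
\Delta'\le\frac{N\zeta+KB/\delta}{\eta}\le72K^9\eta^{-3}\,\mathrm{OPT}.
$$

Apply Theorem 5.2 to $A'$. A value of $k$ within the stated bound makes each error term at most $\eta\,\mathrm{OPT}$. Since $A'\ge A$, we have $V_H\ge V_H'$, and the result follows. □

## 7. The SGTP with Forecasts

Suppose the demand in (2.1) is $\xi_j=b_j+\zeta_j$. The part $b_j$, such as advance bookings, is observed before the allocation is made, and $\zeta_j$ is not. Each observation $b$ defines an SGTP with its own optimal A-forest. Let $\operatorname{cost}_H(b)$ be the optimal value of this SGTP when only the cells in $H$ may be used. In the following statement, cells are assigned to resources or products as in Definition 2.1.

**Theorem 7.1** Assume the sign conditions of Section 2. Suppose that $b_j$ and $\zeta_j$ are nonnegative with finite variances, that the $b_j$ are independent, and that $\zeta$ is independent of $b$. Put $q_j=q_j^++q_j^-$. For every integer $k\ge18$ there is a $k$-support $H$ with

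$$
\mathbf E\big[\operatorname{cost}_H(b)-\operatorname{cost}_S(b)\big]\le C\psi(k)\sum_jq_j^-\sqrt{\operatorname{Var}b_j}+Ck^{-1/16}\sum_jq_j\|\xi_j\|.
$$

**Proof** Given $b$, the objective equals $\sum_jq_j^-(b_j+\mathbf E\zeta_j)$ minus the profit

$$
\sum_jq_jg_j(w_j)-\sum_{i,j}(c_{ij}+q_j^+r_{ij})x_{ij},\qquad g_j(w)=\mathbf E_\zeta\min(w,b_j+\zeta_j).
$$

The slope of $g_j$ is 1 up to $b_j$, and $\Pr(\zeta_j>w-b_j)$ afterwards. Put $T=\lfloor\sqrt{k/2}\rfloor$, and round the slope down to a multiple of $1/T$. This lowers $g_j$ by at most

$$
\int_0^\infty\min\big(1/T,\|\zeta_j\|^2/v^2\big)\,dv=2\|\zeta_j\|/\sqrt T.
$$

The rounded function is concave. Its increasing part consists of one segment of length $b_j$ and at most $T$ segments of fixed lengths. Give each segment its own row and its own copy of each cell of product $j$, and discard the unprofitable copies. We obtain a packing program with two nonzeros per column, in which

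$$
\Delta\le\sum_jq_j^-\sqrt{\operatorname{Var}b_j},\qquad\mathrm{OPT}\le\sum_jq_j^-\mathbf E\xi_j .
$$

Take a $T$-support given by Theorem 5.2. The corresponding original cells form a $T(T+1)$-support, and $T(T+1)\le k$. Adding the rounding error to the errors in (5.1) gives the bound. □

## 8. An Example with Three Nonzeros per Column

We construct programs in which almost every scenario has many useful columns, although any particular column is useful only under a large deviation. This pattern occurs in the induced matching construction of [11]. Our use of a linear relation across dyadic scales was suggested by the twisted sums of Kalton and Peck [15]. No result of either paper is needed.

Fix an integer $h\ge84$, and let $L$ tend to infinity. Put

$$
d=2^Lh,\qquad D=36d,\qquad\eta=2\exp(-h/28)<1/10.
$$

Let $\omega_1,\dots,\omega_D$ be independent fair signs, and write $\omega(O)=\sum_{c\in O}\omega_c$. We use Hoeffding's maximal inequality [13]: the probability that some partial sum of $\sum a_c\omega_c$ has absolute value at least $v$ is at most $2\exp(-v^2/(2\sum a_c^2))$.

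A **configuration** is a family of pairwise disjoint sets $O_{t,l}\subset\{1,\dots,D\}$, for $t=1,2,3$ and $0\le l\le L$, with

$$
|O_{t,0}|=h,\qquad|O_{t,l}|=2^{l+1}h\quad(l\ge1).
$$

It uses at most $12d$ indices. The sets $O_{t,0}$ are its **seeds**. A seed is **positive** if all its signs are $+1$. A configuration is **live** if its three seeds are positive.

The $t$-th **view** of a configuration is the sequence of disjoint sets

$$
G_{t,l}=O_{t,l}\cup\bigcup_{t'\ne t}O_{t',l-1},\qquad1\le l\le L .
$$

Their sizes are $6h$ for $l=1$ and $2^{l+2}h$ for $l\ge2$. We call any sequence $G=(G_1,\dots,G_L)$ of disjoint sets of these sizes a view. A **marked view** is a view together with a further disjoint set of size $h$, its seed. The $t$-th view of a configuration is marked by $O_{t,0}$.

A view $G$ is **calm** if

$$
Y_l(G):=\sum_{j=1}^l(-2)^{-j}\omega(G_j)\quad\text{satisfies}\quad|Y_l(G)|\le h/2\quad\text{for all }l\le L.
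$$

**Lemma 8.1**

(a) A fixed view fails to be calm with probability at most $\eta$.

(b) A fixed configuration is live and has three calm views with probability at most $2\exp(-3d/16)$.

(c) Suppose each sign occurs at least $12d$ times in $\omega$. Then the live configurations can be given nonnegative weights such that, for each $t$, every calm view has total weight 1 as a $t$-th view and every other view has weight 0. The same holds, with other weights, for the calm marked views with positive seed.

(d) The number of views and the number of marked views both lie between $D$ and $\exp(32d)$.

**Proof** (a) We have $\sum_l4^{-l}|G_l|\le7h/2$. Apply Hoeffding's inequality with $v=h/2$.

(b) Put $o_l=\sum_t\omega(O_{t,l})$. Then $\sum_t\omega(G_{t,l})=o_l+2o_{l-1}$, and the sum over $l$ telescopes:

$$
\sum_{t=1}^3Y_L(G_t)=(-2)^{-L}o_L-o_0.\tag{8.1}
$$

For a live configuration, $o_0=3h$. If its views are calm, (8.1) gives $|o_L|\ge3d/2$. But $o_L$ is a sum of $6d$ independent signs, so Hoeffding's inequality gives the bound.

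(c) Call $z=(\omega(G_1),\dots,\omega(G_L))$ the profile of a view. It determines the numbers $Y_l$. For the profile of a calm view, put $a_0=h$ and $a_l=(-2)^l(h+Y_l)$. Then

$$
a_l+2a_{l-1}=z_l,\qquad|a_l|\le2^{l+1}h .
$$

Each $z_l$ is even, so $a_l$ is an even integer for $l\ge1$. Since enough indices of both signs are available, there is a configuration with $\omega(O_{t,l})=a_l$ for all $t$ and $l$. It is live, and its three views all have profile $z$.

The permutations of the indices that preserve $\omega$ act transitively on the views with profile $z$. So equal weights on the orbit of this configuration cover these views equally, in each position $t$. Choose the total weight to be the number of these views, and sum over the calm profiles. The same permutations act transitively on the marked views with profile $z$ and positive seed, which gives the second statement.

(d) The lower bound is clear. For the upper bound, use $\log\binom Da\le a(1+\log(D/a))$, whose right side is increasing for $a\le D$. The set at level $L-j$ has at most $4d2^{-j}$ elements, counting the seed as level 0. Hence the logarithm of either number is at most

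$$
\sum_{j\ge0}4d2^{-j}\big(1+\log9+j\log2\big)<32d.\qquad\square
$$

**Theorem 8.2** There are packing programs of the following two kinds with arbitrarily large $N$. In both, the matrix is 0–1 and the right-hand sides are independent. Each $b_i$ is either a positive constant or uniform on two values $\{0,\beta_i\}$, so $b$ is 2-regular.

(i) Every column has at most three nonzeros, and every set $H$ of at most $N^{1.005}$ columns satisfies

$$
\mathbf EV_H(b)\le(1-2^{-87})\,\mathrm{OPT}.
$$

(ii) For any given integer $h\ge84$, every column has $s=3h+3$ nonzeros, and every set $H$ of at most $N^{1.005}$ columns satisfies

$$
\mathbf EV_H(b)\le8\exp(-h/28)\,\mathrm{OPT}.
$$

**Proof** Let $R$ be the number of marked views in (i), and the number of views in (ii). Both programs will have one column for each configuration, and $N=3R+D\le4R$ rows.

Let $X_H$ count the configurations in $H$ that are live and have three calm views. By Lemma 8.1(b) and (d), uniformly in $H$,

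$$
\mathbf EX_H\le2(4R)^{1.005}\exp(-3d/16)\le10R\exp(0.16d-0.1875d)=o(R).\tag{8.2}
$$

The hypothesis of Lemma 8.1(c) fails with probability at most $2\exp(-2d)=o(1)$.

(i) Take $h=84$. The rows are as follows.

- For each $t$ and each marked view $F$, a row $(t,F)$ with right-hand side 1.
- For each index $c$, a row with right-hand side $3R$ if $\omega_c=-1$, and 0 otherwise.

The columns are as follows.

- For each configuration, a column meeting the rows of its three marked views.
- For each row $(t,F)$ and each $c$ in the seed of $F$, a column meeting the rows $(t,F)$ and $c$.

Let $U$ count the rows $(t,F)$ whose seed is not positive. Each of these rows can earn 1 through a column of the second kind. At the same time, Lemma 8.1(c) earns 1 for each calm marked view with positive seed. A seed is disjoint from the sets of its own view, so positivity and calmness are independent. Hence

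$$
\mathrm{OPT}\ge\mathbf EU+2^{-h}(1-\eta)R-o(R).
$$

Now consider a feasible solution supported on $H$. The columns meeting the $U$ rows above carry at most $U$ in total, and they include every column of the second kind with positive flow. The columns meeting a row whose seed is positive and whose view is not calm carry at most the number of such rows. Each remaining column with positive flow is counted by $X_H$ and carries at most 1. By (8.2),

$$
\mathbf EV_H(b)\le\mathbf EU+3\cdot2^{-h}\eta R+o(R).
$$

Since $1-4\eta>0.6$, the difference between the two bounds is at least $2^{-85}R$ for large $L$. As $\mathrm{OPT}\le3R$, this proves (i).

(ii) Take a row $(t,G)$ with right-hand side 1 for each $t$ and each view $G$. Take a row for each index $c$, with right-hand side $R$ if $\omega_c=+1$ and 0 otherwise. The column of a configuration meets the rows of its three views and the $3h$ rows of its seeds.

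Only live configurations can carry flow. Lemma 8.1(a) and (c) give $\mathrm{OPT}\ge(1-\eta-o(1))R$. A solution on $H$ earns at most $X_H$ plus the number of rows whose view is not calm. By (8.2), $\mathbf EV_H(b)\le(3\eta+o(1))R$. The ratio is at most $4\eta$ for large $L$. □

The dependence on $s$ in (ii) cannot be improved beyond the constant in the exponent. For right-hand sides of this kind, take a basic optimal solution for the largest possible $b$. It uses at most $N$ columns, and each of them remains usable with probability at least $2^{-s}$. One basis therefore retains $2^{-s}\,\mathrm{OPT}$.

Together, Theorems 6.1 and 8.2 locate the threshold. Fix $K\ge2$, and consider packing programs with independent $K$-regular right-hand sides and at most $s$ nonzeros per column. Supports of size $O_\varepsilon(N)$ that retain a fraction $1-\varepsilon$ of the optimum exist for all such programs and all $\varepsilon>0$ if and only if $s\le2$.
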